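\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{definition}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Phase Retrieval Via Reweighted Wirtinger Flow\\ From a Sublogarithmic Number of Random Masks}
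\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reweighted Wirtinger flow (RWF) treats phase retrieval by gradient descent on a sequence of weighted least squares problems. For coded diffraction patterns of a signal of length $n$, the convergence theorem of Yuan and Wang uses $O(\log^4n)$ random masks and assumes that the weights lie between $1$ and $\frac{10}{9}$. For an arbitrary signal and masks with independent entries, the best known bound for an efficient method is $O(\log n)$, which is optimal for discrete masks. We show that continuous masks go below it. With a new polynomial-time initialization, RWF converges geometrically to any fixed real unit signal from $O(\log\log n)$ i.i.d.\ masks. For complex signals the same number suffices if half of the masks are pure phase masks, and $O(\log n/\log\log n)$ suffices for i.i.d.\ masks. The bounds on the weights are proved, and the contraction factor improves from $1-O(1/n)$ to $1-n^{-o(1)}$.\\
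\textbf{keywords}:~~Phase retrieval~~Wirtinger flow~~Reweighted~~Coded diffraction patterns
\end{abstract}

\section{Introduction}
\subsection{Phase retrieval problem}
A diffraction experiment records the intensity of a wave but not its phase. The phase retrieval problem is to reconstruct a signal $x\in\F^n$, where $\F=\R$ or $\C$, from
\begin{equation}
y_i=|a_i^*x|^2,\qquad i=1,\dots,m.
\end{equation}
This is possible at best up to a unimodular factor. In the coded diffraction pattern (CDP) model \cite{CLS2}, the signal passes through $L$ known masks $D_l=\diag(d_l)$ before a Fourier transform. Thus $m=nL$ and
\begin{equation}
a_i^*x=\sum_{s=0}^{n-1}d_l(s)x(s)e^{-2\pi j\xi s/n},\qquad i=(l,\xi),\quad 1\le l\le L,\quad 0\le\xi<n.
\end{equation}
A mask is \emph{admissible} if its entries are independent copies of a bounded symmetric variable $d$ with $\E d^2=0$, $\E|d|^2=1$ and $\E|d|^4=2$. Every mask costs one exposure, so $L$ should be as small as possible.

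\subsection{Prior art}
Cand\`es, Li and Soltanolkotabi \cite{CLS1} proved that Wirtinger flow converges geometrically from $O(n\log n)$ Gaussian measurements or $O(\log^4n)$ admissible masks. Yuan and Wang \cite{YW} introduced RWF and analyzed it with the same sample sizes. Their theorem assumes that an iterate has all residuals below $0.1$, so that the weights lie in $[1,\frac{10}{9}]$, and gives a contraction factor $1-\mu/4$ for a stepsize $\mu<c_1/n$. For Gaussian vectors the optimal order $m=O(n)$ is attained by truncated Wirtinger flow \cite{CC}, so we concentrate on the CDP model.

In that model, PhaseLift was shown to recover a fixed signal from $O(\log^4n)$ masks in \cite{CLS2} and from $O(\log^2n)$ masks by Gross, Krahmer and Kueng \cite{GKK}, who also proved a lower bound of order $\log n$ for their discrete masks. Huang and Li \cite{HL} recently reached $O(\log n)$. At this rate Cai, Jin, Wu and Xia \cite{CJWX} obtained stability and a benign overparameterized landscape. Huang and Wang \cite{HW} analyzed the Gauss--Newton method with $O(\log^6n)$ masks, or with $O(\log^2n)$ new masks per step.

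Fewer masks are known to suffice in other settings. Three masks that are built from one another so as to interfere allow a direct reconstruction \cite{CESV}. For one or two oversampled patterns, Chen, Fannjiang and Liu \cite{CFL} proved local convergence of alternating projections in terms of a spectral gap. For an arbitrary signal and masks with independent entries, we know of no earlier polynomial-time guarantee with $L=o(\log n)$.

\subsection{Algorithm in this paper}
We keep the RWF iteration of \cite{YW}, including its parameter $\eta=0.9$, and replace the initialization. The resulting method recovers any fixed unit signal from $o(\log n)$ continuous random masks. No flatness, sparsity or genericity of the signal is assumed.

The obstacle is that some coordinates are badly seen by all masks. For discrete masks, one more mask reduces their proportion only by a constant factor. We show that, for real signals or with the help of phase masks, a bounded number of new continuous masks reduces this proportion from $\delta$ to $\delta^{5/4}$.

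Several ingredients are borrowed. These are the regularity condition of \cite{CLS1}, the use of new measurements at each step \cite{NJS,HW}, and the golfing scheme of Gross \cite{Gross}. Lemmas \ref{lem:avg} and \ref{lem:iid} are modeled on spectral averaging and single-site estimates for random operators \cite{SW,Wegner}.

Section 2 describes the algorithm and states the theorem. Section 3 shows two limits on further improvement, Section 4 concludes, and the Appendix contains the proofs.

Throughout, $j=\sqrt{-1}$, $F$ is the unitary Fourier matrix, coordinates are taken modulo $n$, and $e_s$ are the standard basis vectors. We write $w_B$ for $w$ with its entries outside $B$ set to zero, and $\circ$ for the entrywise product. The map $\cP$ is the entrywise real part if $\F=\R$ and the identity if $\F=\C$. Adjoints of real-linear maps refer to $\langle v,w\rangle=\re v^*w$. We assume $\|x\|=1$, that is, the norm of the signal is known.

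\section{Reweighted Wirtinger Flow}
\subsection{Algorithm of RWF}
\begin{definition}
A mask is \emph{regular} if its entries are independent copies of a subgaussian variable $d$ with a rotation-invariant log-concave density on $\C$, $\E|d|^2=1$ and $\E|d|^4=2$. A \emph{phase mask} has independent entries that are uniform on the unit circle.
\end{definition}
Standard complex Gaussian masks are regular. There are also regular masks that are admissible. Indeed, for the density proportional to $e^{-\alpha|d|}1_{\{|d|\le M\}}$, the ratio $\E|d|^4/(\E|d|^2)^2$ passes continuously from $4/3$ to $10/3$ as $\alpha M$ goes from $0$ to $\infty$.

We fix a regular law and consider three models. In each of them the masks are independent.
\begin{itemize}
\item[(A)] $\F=\R$, all masks are regular, and $L\ge C_1\log\log n$.
\item[(B)] $\F=\C$, $\lceil L/2\rceil$ masks are regular, the others are phase masks, and $L\ge C_1\log\log n$.
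\item[(C)] $\F=\C$, all masks are regular, and $L\ge C_1\log n/\log\log n$.
\end{itemize}

Given $z_k$, RWF forms the weights and the objective
\begin{equation}
\omega_i^k=\frac{1}{\big||a_i^*z_k|^2-y_i\big|+0.9},\qquad f^k(z)=\frac1{2m}\sum_{i=1}^m\omega_i^k\big(|a_i^*z|^2-y_i\big)^2 .
\end{equation}
The Wirtinger gradient is $\nabla f^k(z)=\frac1m\sum_i\omega_i^k(|a_i^*z|^2-y_i)a_ia_i^*z$. The next outer iterate is obtained from $T_1$ gradient steps:
\begin{equation}\label{eq:rwf}
z_k^0=z_k,\qquad z_k^{t+1}=z_k^t-\mu\,\cP\nabla f^k(z_k^t),\qquad z_{k+1}=z_k^{T_1}.
\end{equation}

It remains to choose $z_0$. For one regular mask $D$, with sums running over its $n$ measurements and with $\bar y=\frac1n\sum_iy_i=\|Dx\|^2$, put
\begin{align}
Y&=\cP\,\frac1n\sum_iy_i(a_ia_i^*-I),\\
V(z)&=\cP\Big[\frac1n\sum_i(y_i-|a_i^*z|^2)a_ia_i^*z+(2\|Dz\|^2-\bar y)z\Big].
\end{align}
A \emph{batch} consists of a constant number $b$ of regular masks, and for a batch we average $Y$ and $V(z)$ over its masks. Let $\mathsf R(z)=V(z)/\|V(z)\|$. The normalization of the zero vector may be defined arbitrarily.

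For a family $\cM$ of masks, define a real-linear map on $\F^n$ and a residual vector by
\begin{equation}
\cJ_{\cM,z}h=\Big(\im z^*h,\ \Big(\frac{\re(\overline{a_i^*z}\,a_i^*h)}{\sqrt n}\Big)_{i\in\cM}\Big),\qquad
\rho_\cM(z)=\Big(0,\ \Big(\frac{|a_i^*z|^2-y_i}{2\sqrt n}\Big)_{i\in\cM}\Big),
\end{equation}
where $i\in\cM$ runs over the measurements of these masks. With a large constant $C_2$, set
\[
K=\lceil C_2\log\log n\rceil,\qquad \tau_\nu=(\log n)^{-6(5/4)^\nu},\qquad \delta_\nu=\tau_\nu^{2000}.
\]
Let $\nu_*=O(\log\log n)$ be the first index with $\delta_{\nu_*}\le1/n$. A \emph{group of level $\nu$} consists of one regular mask and some \emph{auxiliary} masks. The auxiliary masks are one regular mask in model (A), two phase masks in model (B), and $\lceil C_2\log(1/\tau_\nu)/\log\log(1/\tau_\nu)\rceil$ regular masks in model (C). Let $\cM_0$ consist of $K$ regular masks, and let $\cM_{\nu+1}$ be $\cM_\nu$ together with $20000$ new groups of level $\nu$. Finally, $\mathsf G_\nu(z)$ is the normalization of the damped Gauss--Newton update
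\begin{equation}\label{eq:gn}
z-\big(\cJ_z^*\cJ_z+\delta_\nu^{16}I\big)^{-1}\cJ_z^*\rho_{\cM_{\nu+1}}(z),\qquad \cJ_z=\cJ_{\cM_{\nu+1},z}.
\end{equation}

In Algorithm 1, ``new'' masks are regular masks that have not been used before and do not belong to $\cM_{\nu_*}$. All candidates are processed with the same masks.

\begin{algorithm}[ht]
\caption{\textbf{Initialization of RWF}}
\begin{algorithmic}[1]
\STATE For each of $256K$ new batches, let $P_l$ be the spectral projection of $Y$ for $[\frac12,\infty)$. Let $S$ be the average of the $P_l$, and $Z$ its spectral projection for $[\frac12,1]$. Obtain $\tilde Z$ from $Z$ by setting to zero each row $s$ with $Z_{ss}>2^{-K}$. With $Y$ from one new mask, let $v$ be a unit top eigenvector of $\tilde Z^*Y\tilde Z$.
\STATE Multiply each of the seeds $e_0,\dots,e_{n-1},\tilde Zv$ successively by the matrices $Y$ of $2K$ new batches. The $2K(n+1)$ iterates, normalized, are the candidates.
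\STATE Apply $\mathsf R$ to each candidate $K$ times, with a new batch each time, and once more with a single new mask.
\STATE For $\nu=0,\dots,\nu_*-1$, replace each candidate $z$ by $\mathsf R(\mathsf G_\nu(z))$, where $\mathsf R$ uses a single new mask.
\STATE For one measurement $(a,y)$ of a new mask, output a candidate $z_0$ minimizing $\big||a^*z|^2-y\big|$.
\end{algorithmic}
\end{algorithm}

The algorithm performs polynomially many matrix products, linear solves and eigendecompositions. It uses $O(b\log\log n)$ masks in models (A) and (B). In model (C) the group sizes grow geometrically, and they add $O(\log n/\log\log n)$ masks. For large $C_1$ the total is at most $L/4$. The iteration \eqref{eq:rwf} then uses all $L$ masks at every step.

\subsection{Convergence of RWF}
Let $\dist(z,x)=\min\{\|z-\zeta x\|:\zeta\in\F,\ |\zeta|=1\}$. In the three statements below, $p\in(0,1)$ and the unit vector $x\in\F^n$ are arbitrary and fixed. One of (A), (B), (C) holds, $n\ge C_1$ and $L\le\log n$. The constants $b$ and $C_1$ depend only on $p$ and the mask law, while $C_0$ and $C_2$ depend only on the mask law. Put
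\begin{equation}
\kappa=\begin{cases}n^{-C_0/L}(\log n)^{-C_0}&\text{in models (A) and (B)},\\ e^{-C_0\sqrt{\log n}}&\text{in model (C)}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:init}
With probability at least $1-p/2$, the output of Algorithm 1 satisfies $\dist(z_0,x)\le n^{-3}$.
\end{lemma}

\begin{lemma}\label{lem:jac}
With probability $1-o(1)$, every $h\in\F^n$ with $\im x^*h=0$ satisfies
\[
\frac1m\sum_{i=1}^m\big(\re(\overline{a_i^*x}\,a_i^*h)\big)^2\ge\kappa\|h\|^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
With probability at least $1-p$, the following holds for every $T_1\ge1$ and every stepsize $0<\mu\le(\log n)^{-5}$. If RWF starts from the output of Algorithm 1, then $1\le\omega_i^k\le\frac{10}{9}$ for all $i$ and $k$, and
\begin{equation}
\dist^2(z_k^t,x)\le n^{-6}\Big(1-\frac{\mu\kappa}{4}\Big)^{kT_1+t}\qquad\text{for all }k\ge0,\ 0\le t\le T_1 .
\end{equation}
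\end{theorem}

The proofs are in the Appendix. With the largest stepsize, $\mu\kappa=n^{-o(1)}$ in all three models. Accuracy $\epsilon$ therefore takes $n^{o(1)}\log(1/\epsilon)$ gradient steps, and the number of masks does not depend on $\epsilon$. With a bounded regular law, (A) and (C) are instances of the admissible model used in \cite{YW,CLS1,HL}. The price is an initialization that is much more expensive than the spectral method.

\section{Limits on the masks and on the rate}
The first part of the next proposition shows that Theorem \ref{thm:main} cannot hold for every admissible law. It is a version of the lower bound in \cite{GKK}. The second part shows that the form $n^{-C_0/L}$ of $\kappa$ in models (A) and (B) is sharp up to the value of $C_0$ and logarithmic factors.

\begin{proposition}
(i) Suppose that $|d|$ takes two values, as it does for the octanary masks of \cite{CLS2}. For any estimator, some $e_s$ is recovered within distance $1/2$ with probability at most $2^L/n$.

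(ii) In models (A)--(C), let $x=e_0$ and $L\le\log n$. With probability $1-o(1)$ there is a real unit vector $h\perp x$ with $\frac1m\sum_i(\re(\overline{a_i^*x}\,a_i^*h))^2\le Cn^{-1/(2L)}\log^4n$.
\end{proposition}
\begin{proof}
(i) The data of $e_s$ are determined by $(|d_l(s)|)_{l\le L}$, which takes at most $2^L$ values. For given masks the estimator thus succeeds on at most $2^L$ of the vectors $e_s$. Now average over $s$.

(ii) With probability $1-o(1)$ all mask entries have modulus at most $C\log n$. For $1\le s<n/2$ and $h=(e_s-e_{-s})/\sqrt2$, the measurements of a mask $d$ satisfy
\[
|\re(\overline{a_i^*x}\,a_i^*h)|\le|d(0)|\,|d(s)-d'(s)|,\qquad d'(s)=\overline{d(-s)}\,d(0)/\overline{d(0)}.
\]
The variables $d(s),d'(s)$, $1\le s<n/2$, are i.i.d. Partitioning the disc of radius $2$ into $O(r^{-2})$ cells of diameter at most $r$ gives $\Prob(|d(s)-d'(s)|\le r)\ge cr^2$ for $r\le1$. Choose $cr^2=n^{-1/(2L)}$. If $r>1$ the claim is trivial. Otherwise each $s$ independently has this property in all $L$ masks with probability at least $n^{-1/2}$, so some $s$ has it with probability $1-o(1)$.
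\end{proof}

\section{Conclusion}
The logarithmic lower bound on the number of random masks does not extend to continuous masks. With a suitable start, RWF recovers any fixed unit signal from $O(\log\log n)$ masks in models (A) and (B), and from $O(\log n/\log\log n)$ masks in model (C). Our constants are very large, so the result is asymptotic. We do not know whether $O(\log\log n)$ masks suffice in model (C), or whether a bounded number suffices in any of the three models.

\begin{thebibliography}{99}\small
\bibitem{CLS2} E. J. Cand\`es, X. Li and M. Soltanolkotabi. Phase retrieval from coded diffraction patterns. \emph{Appl. Comput. Harmon. Anal.} 39, 2015.
\bibitem{CLS1} E. J. Cand\`es, X. Li and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{YW} Z. Yuan and H. Wang. Phase retrieval via reweighted Wirtinger flow. arXiv:1612.09066.
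\bibitem{CC} Y. Chen and E. J. Cand\`es. Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{Comm. Pure Appl. Math.} 70, 2017.
\bibitem{GKK} D. Gross, F. Krahmer and R. Kueng. Improved recovery guarantees for phase retrieval from coded diffraction patterns. \emph{Appl. Comput. Harmon. Anal.} 42, 2017.
\bibitem{HL} G. Huang and S. Li. PhaseLift for coded diffraction patterns: optimal sampling rate. arXiv:2608.02450.
\bibitem{CJWX} J.-F. Cai, Z. Jin, T. Wu and R. Xia. Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns. arXiv:2609.30825.
\bibitem{HW} M. Huang and T. Wang. The Gauss--Newton method for phase retrieval from coded diffraction patterns. arXiv:2610.18021.
\bibitem{CESV} E. J. Cand\`es, Y. C. Eldar, T. Strohmer and V. Voroninski. Phase retrieval via matrix completion. \emph{SIAM J. Imaging Sci.} 6, 2013.
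\bibitem{CFL} P. Chen, A. Fannjiang and G.-R. Liu. Phase retrieval with one or two diffraction patterns by alternating projection with the null initialization. arXiv:1510.07379.
\bibitem{NJS} P. Netrapalli, P. Jain and S. Sanghavi. Phase retrieval using alternating minimization. \emph{NIPS}, 2013.
\bibitem{Gross} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{SW} B. Simon and T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. \emph{Comm. Pure Appl. Math.} 39, 1986.
\bibitem{Wegner} F. Wegner. Bounds on the density of states in disordered systems. \emph{Z. Phys. B} 44, 1981.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem{Tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
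\bibitem{Paouris} G. Paouris. Small ball probability estimates for log-concave measures. \emph{Trans. Amer. Math. Soc.} 364, 2012.
\end{thebibliography}

\section{Appendix}
\subsection{Preliminaries}
The constants $C,c>0$ depend only on the mask law, $n$ is large, and all $o(1)$ terms are uniform in $x$. We use four facts.

\smallskip\noindent
(F1) (Carbery and Wright \cite{CW}.) Let $P\ne0$ be a polynomial of degree at most $r\le4$ in a log-concave random vector, with values in a Euclidean space, and let $\sigma^2=\E\|P\|^2$. Then for $t>0$,
\[
\Prob(\|P\|>t\sigma)\le Ce^{-ct^{1/r}},\qquad \Prob(\|P\|\le t\sigma)\le Ct^{1/r}.
\]
(F2) For a mask of either type and a fixed unit vector $w$, we have $\Prob(|a_i^*w|>t)\le Ce^{-ct}$ and $\Prob(|a_i^*w|\le t)\le Ct^{1/2}$. For regular masks this follows from (F1). For phase masks the first bound follows from Hoeffding's inequality. For the second, the Bessel function obeys $|J_0(r)|\le(1+cr^2)^{-1/4}$. Hence the characteristic function $\varphi(r)=\prod_sJ_0(r|w(s)|)$ of $X=\re a_i^*w$ obeys the same bound, and we apply Esseen's inequality $\Prob(|X|\le t)\le Ct\int_0^{1/t}|\varphi|$.

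\smallskip\noindent
(F3) (\cite[Theorem 4.1.1]{Tropp}.) For $n\times n$ matrices $M_s$ and independent uniform signs or phases $\epsilon_s$,
\[
\E\Big\|\sum\epsilon_sM_s\Big\|^2\le C\log n\,\Big(\Big\|\sum M_sM_s^*\Big\|+\Big\|\sum M_s^*M_s\Big\|\Big).
\]
(F4) (Paouris \cite{Paouris}.) Let $X$ be isotropic, log-concave and subgaussian, and let $A\ne0$ be a matrix. Then $\Prob(\|AX\|\le t\|A\|_F)\le t^{c\|A\|_F^2/\|A\|^2}$ for $0<t<c$, where $c$ depends only on the subgaussian constant.

\smallskip
Let $\tau\le\tau_0$. Then $me^{-c\tau^{-1/4}}\le\tau$. So, outside an event of probability $C\tau$, any $O(m)$ given quantities as in (F1) or (F2) are at most $1/\tau$ times their $L^2$ norms.

For one mask $D$, put $u=\sqrt nFDx$. Its block in $\cJ_{\cM,x}$, and the adjoint of this block, are
\[
Jh=\re(\bar u\circ FDh),\qquad J^*\lambda=\cP D^*F^*(u\circ\lambda).
\]
We abbreviate $\cJ_{\cM}=\cJ_{\cM,x}$. For a regular mask put $[v,w]=v^*|D|^2w$ and
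\begin{align*}
\cT(w_1,w_2,w_3)&=\frac1n\sum_i(a_i^*w_1)\overline{(a_i^*w_2)}(a_i^*w_3)\,a_i,\\
\cN(w_1,w_2,w_3)&=\cT(w_1,w_2,w_3)-[w_2,w_1]w_3-[w_2,w_3]w_1 .
\end{align*}

\begin{lemma}\label{lem:noise}
For fixed unit vectors $w_1,w_2,w_3$ and fixed $g\in\C^n$, we have $\E\cN=0$ and $\E|g^*\cN|^2\le C\sum_s|g(s)|^2\pi_s$, where
\[
\pi_s=|w_1(s)|^2+|w_3(s)|^2+\sum_{s_1-s_2+s_3=s}|w_1(s_1)w_2(s_2)w_3(s_3)|^2,\qquad\sum_s\pi_s=3 .
\]
\end{lemma}
\begin{proof}
By Fourier orthogonality,
\[
g^*\cT=\sum_{s_1+s_3=s_2+s_4}(Dw_1)(s_1)\overline{(Dw_2)(s_2)}(Dw_3)(s_3)\overline{(Dg)(s_4)} .
\]
Let $O$ be the part in which $\{s_1,s_3\}$ and $\{s_2,s_4\}$ are disjoint. In the other terms these two multisets coincide. Therefore
\[
g^*\cN=O+[w_2,w_1]\,g^*(|D|^2-I)w_3+[w_2,w_3]\,g^*(|D|^2-I)w_1-\sum_s|d(s)|^4(w_1\circ\bar w_2\circ w_3\circ\bar g)(s).
\]
By rotation invariance the distinct monomials in $O$ are centered and orthogonal. Each occurs at most four times, which bounds $\E|O|^2$ as required. The other three terms are bounded by the Cauchy--Schwarz inequality and (F1). Their means cancel because $\E|d|^4=2$.
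\end{proof}

For one regular mask and $w,z\in\F^n$, the definitions give
\begin{align}
Yw&=[x,w]x+\cP\cN(x,x,w),\label{eq:Y}\\
V(z)&=[x,z]x-\cP\big(\cN(z-x,z,z)+\cN(x,z-x,z)\big),\label{eq:V}\\
2J^*Jw&=\|Dx\|^2w+\cP\big(([x,w]+2[w,x])x+\cN(x,x,w)+\cN(x,w,x)\big).\label{eq:JJ}
\end{align}

\subsection{Two lemmas on random diagonal matrices}
We will need to solve $\cJ^*\lambda\approx w$ on a set of coordinates that carries little of $x$. The mask entries on such a set hardly affect $u$. The first lemma handles the resulting problem in models (A) and (B), and the second in model (C).

\begin{lemma}\label{lem:avg}
Let $U_1,U_2$ be fixed unitary matrices, $\Psi$ a phase mask, $w\in\C^n$ and $N\ge1$ an integer. There are random $\lambda_1,\lambda_2\in\R^n$ with $\|\lambda_l\|\le2N\|w\|$ and
\[
\E\|w-U_1\lambda_1-\Psi U_2\lambda_2\|^2=\|w\|^2/N .
\]
If all entries of $U_l$ have modulus $n^{-1/2}$, then also $\E|\lambda_l(i)|^2\le8N^3\|w\|^2/n$ for every $i$.
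\end{lemma}
\begin{proof}
The matrices $T=\bar U_2U_2^*\bar\Psi$ and $W=U_1U_1^{\mathsf T}\bar\Psi T$ are unitary. For any $v$,
\[
v-Wv=\Psi U_2\,2\re(U_2^*\bar\Psi v)-U_1\,2\re(U_1^{\mathsf T}\bar\Psi Tv),
\]
since the two terms on the right equal $v+\Psi\overline{Tv}$ and $Wv+\Psi\overline{Tv}$. Apply this to $v=\sum_{r=0}^{N-1}(1-r/N)W^rw$, and read off $\lambda_1$ and $\lambda_2$. We have $v-Wv=w-\frac1N\sum_{r=1}^NW^rw$. The vector $W^rw$ is a homogeneous polynomial of degree $2r$ in the entries of $\bar\Psi$, without conjugates. These vectors are therefore orthogonal in $L^2$, which proves the first claim.

Let $\psi$ be any such vector polynomial of degree less than $2N$, and let $|c_s|=n^{-1/2}$. In $\sum_sc_s\bar\Psi_{ss}\psi(s)$, each monomial receives contributions from at most $2N$ indices $s$. Distinct monomials are orthonormal, so the Cauchy--Schwarz inequality gives
\[
\E\Big|\sum_sc_s\bar\Psi_{ss}\psi(s)\Big|^2\le\frac{2N}n\E\|\psi\|^2 .
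\]
Use this for $\psi=W^rw$ and $\psi=TW^rw$, and sum over $r<N$ by Minkowski's inequality.
\end{proof}

\begin{lemma}\label{lem:iid}
Let $M_1,\dots,M_N:\C^B\to\R^n$ be fixed real-linear contractions. Suppose that for all $l$ and $s\in B$ there is a unimodular $\zeta_{ls}$ with $\|M_l(\zeta_{ls}e_s)\|\ge\frac12$. Let $D_l$ be independent regular masks on $B$, let $\cK h=(M_lD_lh)_{l\le N}$, and let $G=(\epsilon I+\cK^*\cK)^{-1}$ with $0<\epsilon<c$. If $N\ge C\log(1/\epsilon)/\log\log(1/\epsilon)$, then $\E\langle w,Gw\rangle\le C\|w\|^2$ for every fixed $w$.
\end{lemma}
\begin{proof}
View $G$ as a matrix of real $2\times2$ blocks. Changing the sign of all masks at one coordinate shows that $\E G$ is block diagonal. Let $k_0$ be a large constant, and let $g_r$ be the supremum of $\E\tr G_{ss}$ over all $B$, $s$ and $(M_l)$ as above with $N=k_0r$. Then $g_0=2/\epsilon$. We prove that
\begin{equation}\label{eq:rec}
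g_r\le\frac Cr(1+g_{r-1}).
\end{equation}
This gives $g_r\le e^C+2C^r/(r!\,\epsilon)$. The lemma follows, because further masks only decrease $G$.

Let $\cK'$ be $\cK$ with coordinate $s$ deleted, and let $\Pi=I-\cK'(\epsilon I+\cK'^*\cK')^{-1}\cK'^*$. For $v\in\C^N$ put $\Gamma(v)=\|\Pi^{1/2}(M_l(v_le_s))_l\|^2$. This real quadratic form is independent of $X=(d_l(s))_l$. The Schur complement formula gives
\[
\tr G_{ss}\le2\big/\min_{|\zeta|=1}\Gamma(\zeta X).
\]
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Gamma$, and let $\Sigma=\sum_{i\ge k_0}\sigma_i$.

We first bound $\Sigma$ from below. Split the masks into $r$ sets $H$ of size $k_0$. By the Woodbury identity, the principal block of $\Pi$ belonging to $H$ is $(I+\cK'_HG_H\cK_H'^*)^{-1}$. Here $\cK'_H$ consists of the rows of $H$, and $G_H$ is the analogue of $G$ with $s$ and $H$ deleted. Let $\phi_l$ be the unit vector in block $l$ in the direction $M_l(\zeta_{ls}e_s)$. By Jensen's inequality, $\langle\phi,\Pi\phi\rangle\ge\|\phi\|^2/Q_H$ on the span of $(\phi_l)_{l\in H}$, where
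\[
Q_H=1+\sum_{l\in H}\langle\cK'^*\phi_l,G_H\cK'^*\phi_l\rangle .
\]
The vector $\cK'^*\phi_l$ is $D_l^*M_l^*\phi_l$ with coordinate $s$ deleted. It is independent of $G_H$ and has independent centered coordinates, so $\E Q_H\le1+k_0g_{r-1}$. The real span of $(\zeta_{ls}e_l)_{l\in H}$ in $\C^N$ contains a unit vector orthogonal to the top $k_0-1$ eigenvectors of $\Gamma$, and $\Gamma\ge1/(4Q_H)$ at this vector. These $r$ vectors are orthonormal. Hence $\Sigma\ge\sum_H1/(4Q_H)$ and
\[
\E\,\Sigma^{-1}\le4r^{-2}\sum_H\E Q_H\le\frac4r(1+k_0g_{r-1}).
\]

Now fix $\Gamma$. Replacing each $\sigma_i$ by $\min(\sigma_i,\sigma_{k_0})$ gives a form $\|A\cdot\|^2\le\Gamma$ with $\|A\|_F^2\ge\max(\Sigma,k_0\|A\|^2)$. If $k_0$ is large, (F4) gives $\Prob(\|A(\zeta X)\|\le2t\|A\|_F)\le Ct^6$ for each $\zeta$. By (F1), the map $\zeta\mapsto\|A(\zeta X)\|$ has Lipschitz constant at most $\|A\|_F/t$ except with probability $Ct^4$. A $t^2$-net of the circle then gives $\Prob(\min_\zeta\|A(\zeta X)\|\le t\|A\|_F)\le Ct^4$. Thus $\E_X\tr G_{ss}\le C/\Sigma$, and \eqref{eq:rec} follows.
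\end{proof}

\subsection{Proof of Lemma \ref{lem:jac}}
For $w\in\C^n$ define
\[
q_\nu(w)=\min_\lambda\big\{\|\cP w-\cJ_{\cM_\nu}^*\lambda\|^2+\delta_\nu^6\|\lambda\|^2\big\}.
\]
This is a real quadratic form with $0\le q_\nu(w)\le\|w\|^2$. It measures the part of $w$ that the masks in $\cM_\nu$ fail to see. With $\theta_s=q_\nu(e_s)+q_\nu(je_s)$, put
\[
\hat\theta_s=\theta_s+q_\nu(x)+q_\nu(jx)+\sum_{s_1}|x(s_1)|^2\theta_{s_1}+\sum_{s_1,s_2}|x(s_1)x(s_2)|^2(\theta_{s+s_1-s_2}+\theta_{s_1+s_2-s}).
\]
\begin{definition}
The family $\cM_\nu$ is \emph{good} if the set $B=\{s:\hat\theta_s>\delta_\nu^{1/2}\}$ satisfies $\|x_B\|^2\le\delta_\nu^{1/4}$.
\end{definition}

\begin{lemma}\label{lem:group}
Fix a good family $\cM_\nu$ and a unit vector $w\in\F^n$. Let $\cM$ be $\cM_\nu$ together with one random group of level $\nu$. With probability at least $1-C\tau_\nu$ there is $\lambda$ with
\[
\|w-\cJ_\cM^*\lambda\|\le\tau_\nu,\qquad\|\lambda\|\le\delta_\nu^{-3}.
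\]
\end{lemma}
\begin{proof}
We drop the index $\nu$, and discard finitely many events of probability at most $C\tau$ without further mention. The auxiliary masks will remove $w$ on $B$. The remaining mask and $\cM_\nu$ will remove what is left outside $B$.

\emph{Step 1: the coordinates in $B$.} There are at most $1/\tau$ auxiliary masks $D_l$. Put $u_l'=\sqrt nFD_lx_{B^c}$ and $U_l=F^*\diag(u_l'/|u_l'|)$, with $0/0=1$. Let $S_l=\{i:|u_l'(i)|<\tau^{136}\}$. These objects do not depend on the mask entries in $B$. By (F2), $\E|S_l|\le C\tau^{68}n$. Since $\|x_B\|\le\tau^{250}$, we may assume
\[
\|D_l\|\le\tau^{-1},\qquad\|u_l\|_\infty\le\tau^{-1},\qquad\|u_l-u_l'\|_\infty\le\tau^{249}.
\]
We claim that there are real vectors $\tilde\lambda_l$, vanishing on $S_l$, with
\begin{equation}\label{eq:onB}
\|\tilde\lambda_l\|\le\tau^{-23},\qquad\Big\|\Big(w-\cP\sum_lD_l^*U_l\tilde\lambda_l\Big)_B\Big\|\le C\tau^2 .
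\end{equation}

In models (A) and (B) we use Lemma \ref{lem:avg} with $N=\lceil\tau^{-17}\rceil$ and a target $\tilde w$ supported on $B$. We specify $\Psi$ on $B$ and complete it by extra independent phases.

In model (A), call the auxiliary mask $D_2$, and condition on its moduli and its entries outside $B$. Take $U_1=jI$, so that $\cP$ annihilates $U_1\lambda_1$, and take $\Psi=\bar D_2|D_2|^{-1}$ on $B$. Let $\tilde w(s)=w(s)/|d_2(s)|$ if $s\in B$ and $|d_2(s)|\ge\tau^5$, and $\tilde w(s)=0$ otherwise. By (F1), $\E\|w_B-|D_2|\tilde w\|^2\le C\tau^5$, so we may assume that this norm is at most $\tau^2$.

In model (B), condition on $D_1$ and on the entries of $D_2$ outside $B$. Take $\tilde w=D_1w_B$ and $\Psi=D_1\bar D_2$ on $B$.

In both models $\|\tilde w\|\le\tau^{-5}$, so the error in Lemma \ref{lem:avg} has second moment at most $\tau^7$. For each auxiliary mask, the restriction of $\lambda_l$ to $S_l$ has second moment at most $8N^3\tau^{-10}\E|S_l|/n\le C\tau^7$. We may assume that all these vectors have norm at most $\tau^3$. Let $\tilde\lambda_l$ be $\lambda_l$ with its entries in $S_l$ set to zero. Multiplying the approximate identity for $\tilde w$ by $|D_2|$ in model (A), or by $\bar D_1$ in model (B), gives \eqref{eq:onB}.

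In model (C), condition on the entries outside $B$. We may assume $|S_l|\le n/2$ for all $l$. The contractions $M_lv=(\re U_l^*v)_{S_l^c}$ satisfy $\|M_le_s\|^2+\|M_l(je_s)\|^2=1-|S_l|/n\ge\frac12$. Lemma \ref{lem:iid} therefore applies with $\epsilon=\tau^5$, and we may assume $\langle w_B,Gw_B\rangle\le1/\tau$. Then $\tilde\lambda=\cK Gw_B$ satisfies
\[
\|w_B-\cK^*\tilde\lambda\|^2+\epsilon\|\tilde\lambda\|^2=\epsilon\langle w_B,Gw_B\rangle\le\tau^4,
\]
which gives \eqref{eq:onB}.

Now define $\hat\lambda_l=\tilde\lambda_l/|u_l'|$ entrywise outside $S_l$, and $\hat\lambda_l=0$ on $S_l$. Then $\|\hat\lambda_l\|\le\tau^{-159}$ and
\[
\|J_l^*\hat\lambda_l-\cP D_l^*U_l\tilde\lambda_l\|\le\|D_l\|\,\|u_l-u_l'\|_\infty\|\hat\lambda_l\|\le\tau^{89}.
\]
So the part of $w-\sum_lJ_l^*\hat\lambda_l$ on $B$ has norm at most $C\tau^2$. Its part $w'$ outside $B$ has norm at most $\tau^{-163}$.

\emph{Step 2: the coordinates outside $B$.} The remaining regular mask $D$ is independent of $w'$. Let $\chi=2J^*Jw'-\|Dx\|^2w'$. Write $q(v)=\sum_i(\re g_i^*v)^2$, so that $\sum_i|g_i(s)|^2=\theta_s$. By \eqref{eq:JJ} and Lemma \ref{lem:noise},
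\[
\E_D\,q(\chi)\le C\sum_s|w'(s)|^2\hat\theta_s\le C\tau^{1000}\|w'\|^2 .
\]
We may assume $q(\chi)\le\tau^{999}\|w'\|^2$ and, by (F1), $\|Dx\|^2\ge\tau^2$ and $\|J\|\le\tau^{-2}$. Then $\lambda'=2Jw'/\|Dx\|^2$ satisfies
\[
\|\lambda'\|\le\tau^{-168},\qquad q(w'-J^*\lambda')=q(\chi)/\|Dx\|^4\le\tau^{600}.
\]
By the definition of $q$, there is $\lambda''$ with $\|w'-J^*\lambda'-\cJ_{\cM_\nu}^*\lambda''\|\le\tau^{300}$ and $\|\lambda''\|\le\tau^{300}\delta^{-3}$. The vector $\lambda$ made of $\lambda''$, $\lambda'$ and the $\hat\lambda_l$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:level}
(i) Fix a good family $\cM_\nu$ and $w\in\F^n$. With probability at least $1-\delta_\nu^2$ there is $\lambda$ with $\|w-\cJ_{\cM_{\nu+1}}^*\lambda\|\le\delta_\nu^5\|w\|$ and $\|\lambda\|\le C\delta_\nu^{-3}\|w\|$.

(ii) With probability $1-o(1)$, all of $\cM_0,\dots,\cM_{\nu_*}$ are good.
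\end{lemma}
\begin{proof}
(i) Start from $w$ and go through the $20000$ new groups. Each time, let $\cM$ be $\cM_\nu$ with the current group, and replace the current vector $v$ by the shortest vector $v-\cJ_\cM^*\lambda$ with $\|\lambda\|\le\delta_\nu^{-3}\|v\|$. The norm never increases. By Lemma \ref{lem:group}, it shrinks by the factor $\tau_\nu$ with conditional probability at least $1-C\tau_\nu$. The probability of $10000$ or more failures is at most $2^{20000}(C\tau_\nu)^{10000}\le\delta_\nu^2$. Otherwise the final norm is at most $\tau_\nu^{10000}\|w\|=\delta_\nu^5\|w\|$, and we add up the vectors $\lambda$.

(ii) Suppose that
\begin{equation}\label{eq:mean}
\E q_\nu(w)\le\delta_\nu\|w\|^2\quad\text{for all fixed }w.
\end{equation}
Then $\E\hat\theta_s\le10\delta_\nu$, hence $\E\|x_B\|^2\le10\delta_\nu^{1/2}$. So $\cM_\nu$ is good with probability at least $1-10\delta_\nu^{1/4}$.

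To check \eqref{eq:mean} for $\nu=0$, let $\cJ_l$ be the operator of the family consisting of the $l$th mask alone. By \eqref{eq:JJ} and Lemma \ref{lem:noise}, for $w\in\F^n$,
\[
\E\|\cJ_lw\|^2=\tfrac12\|w\|^2+\tfrac32(\re x^*w)^2+\tfrac12(\im x^*w)^2,\qquad\E\|\cJ_l^*\cJ_lw\|^2\le C\|w\|^2 .
\]
For small $c$, the vectors $w_0=w$ and $w_l=w_{l-1}-c\cJ_l^*\cJ_lw_{l-1}$ thus satisfy $\E\|w_l\|^2\le(1-c/2)^l\|w\|^2$. We have $w-w_K=\cJ_{\cM_0}^*\lambda$ with $\|\lambda\|\le\sum_lc\|\cJ_lw_{l-1}\|$, so $\E\|\lambda\|^2\le C\|w\|^2$. Hence $\E q_0(w)\le((1-c/2)^K+C\delta_0^6)\|w\|^2$, which gives \eqref{eq:mean} if $C_2$ is large.

Conditionally on a good $\cM_\nu$, part (i) gives, for unit $w$,
\[
\E q_{\nu+1}(w)\le\delta_\nu^{10}+C\delta_\nu^{15/2}\delta_\nu^{-6}+\delta_\nu^2\le\delta_\nu^{5/4}=\delta_{\nu+1}.
\]
This is \eqref{eq:mean} at the next level. Finally, $\sum_\nu10\delta_\nu^{1/4}=o(1)$.
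\end{proof}

We can now prove Lemma \ref{lem:jac}. Let $\nu$ be the first level with $\tau_\nu\le n^{-64/L}$ in models (A) and (B), and with $\tau_\nu\le e^{-\sqrt{\log n}}$ in model (C). Then $\nu\le\nu_*$, and we condition on a good $\cM_\nu$. Take $r=\lceil4\log n/\log(1/\tau_\nu)\rceil$ unused groups of level $\nu$. They contain at most $L/4$ masks if $C_1$ is large.

Let $Q_l$ be the spectral projection of $\cJ_\cM^*\cJ_\cM$ for $[0,\delta_\nu^8]$, where $\cM$ is $\cM_\nu$ with the $l$th group. For a fixed unit vector $w$, Lemma \ref{lem:group} gives $\|Q_lw\|\le\tau_\nu+\delta_\nu^4\delta_\nu^{-3}$ with probability at least $1-C\tau_\nu$. Hence $\E\|Q_lw\|^2\le\tau_\nu^{1/2}$. The $Q_l$ are independent, so
\[
\E\|Q_r\cdots Q_1\|_F^2\le2n\tau_\nu^{r/2}\le2/n .
\]
Thus $\|Q_r\cdots Q_1\|\le\frac12$ with probability at least $1-8/n$. On this event, with $\cJ$ the operator of all $L$ masks, every $h\in\F^n$ satisfies
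\[
\tfrac12\|h\|\le\|h-Q_r\cdots Q_1h\|\le\sum_l\|(I-Q_l)h\|\le r\delta_\nu^{-4}\|\cJ h\| .
\]
If $\im x^*h=0$, the left side in Lemma \ref{lem:jac} equals $\|\cJ h\|^2/L$, which is at least $\delta_\nu^8\|h\|^2/(4L^3)$. By the minimality of $\nu$, we have $\tau_\nu\ge\min(\tau_0,n^{-80/L})$ in models (A) and (B), and $\tau_\nu\ge e^{-\frac54\sqrt{\log n}}$ in model (C). This gives the stated $\kappa$.\qed

\subsection{Proof of Lemma \ref{lem:init}}
Put $\gamma=\|x\|_\infty$. By \eqref{eq:Y} and Lemma \ref{lem:noise}, the matrix $Y$ of a batch satisfies $\E Y=xx^*$ and, for fixed $w\in\F^n$,
\begin{equation}\label{eq:Yvar}
\E\|(Y-xx^*)w\|^2\le\vartheta\|w\|^2,\qquad\E|x^*(Y-xx^*)w|^2\le\vartheta\gamma^2\|w\|^2,\qquad\vartheta=C/b .
\end{equation}
We take $b$ large. We also need a bound in operator norm.

\begin{lemma}\label{lem:chaos}
Let $Z\in\F^{n\times n}$ be fixed, with $\|Z\|\le1$ and rows $Z_s$ of norm at most $\sigma$. For one regular mask, $\E\|Z^*(Y-xx^*)Z\|\le(\sigma+\gamma)(\log n)^C$.
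\end{lemma}
\begin{proof}
We may omit $\cP$ and assume $\sigma\le1$. By (F1), every fixed moment of $\|D\|$ and $\|u\|_\infty$ is at most a power of $\log n$, and we bound products by H\"older's inequality. With $v=Dx$, the $(s_4,s_3)$ entry of $Y+\|Dx\|^2I$ is
\[
\sum_{s_1,s_2:\ s_1+s_3=s_2+s_4}\overline{d(s_4)}\,v(s_1)\overline{v(s_2)}\,d(s_3).
\]
A term with a repeated index belongs to at least one of four classes.

The class $s_1=s_2$, $s_3=s_4$ gives $\|Dx\|^2|D|^2$. By symmetrization and (F3), $\|Z^*(|D|^2-I)Z\|$ has $L^2$ norm at most $\sigma(\log n)^C$. The class $s_1=s_4$, $s_2=s_3$ gives $|D|^2xx^*|D|^2$, and $\E\|Z^*(|D|^2-I)x\|^2\le\sigma^2$. So these two classes cancel $\|Dx\|^2I+xx^*$ up to the allowed error.

The class $s_2=s_4$ gives the matrix with entries $\overline{d(s_4)v(s_4)}\,v(2s_4-s_3)\,d(s_3)$. Its middle factor consists of rows of a circulant of norm $\|u\|_\infty$, each used at most twice. Its norm is therefore at most $\sqrt2\gamma\|D\|^3\|u\|_\infty$. The class $s_1=s_3$ gives the adjoint of this matrix. A term in more than one class has $s_1=s_3$, $s_2=s_4$ and $2s_3=2s_4$. The correction for multiple counting thus has at most two entries in each row and column, and has norm at most $6\gamma^2\|D\|^4$.

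For the terms with distinct indices, assign each coordinate independently and uniformly to one of four sets, and let $D^{(1)},\dots,D^{(4)}$ be the corresponding restrictions of $D$. These terms sum to $256$ times the average over assignments of $D^{(4)*}TD^{(3)}$, where
\[
T=F^*\diag(u^{(1)}\circ\overline{u^{(2)}})F,\qquad u^{(l)}=\sqrt nFD^{(l)}x .
\]
Fix an assignment and let $W_s$ be the rows of $TD^{(3)}Z$. Apply (F3) to the phases of $D^{(4)}$ in $\sum_s\overline{d^{(4)}(s)}Z_s^*W_s$. The two variance terms are at most $\|D\|^2\max_s\|W_s\|^2$ and $\sigma^2\|D\|^4\|T\|^2$. By (F1), the fixed moments of $\|T\|$ are at most powers of $\log n$. Since $T$ is independent of $D^{(3)}$, we have $\E\|W_s\|^2\le\sigma^2\E\|T\|^2$. As $W_s$ is a polynomial of degree three, (F1) bounds the $L^4$ norm of $\max_s\|W_s\|$ by $\sigma(\log n)^C$.
\end{proof}

We now follow the five lines of Algorithm 1.

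\emph{Line 1.} We show that, except with probability $C/b+o(1)$, some seed $w_0$ satisfies
\begin{equation}\label{eq:seed}
\|w_0\|\le1,\qquad|x^*w_0|\ge\max(\gamma,4^{-K}).
\end{equation}
If $\gamma>4^{-K}$, a basis vector does. Assume $\gamma\le4^{-K}$. We have $\|(I-P_l)x\|\le2\|(Y-xx^*)x\|$, and $\|P_lw\|\le2\|(Y-xx^*)w\|$ when $x^*w=0$. By \eqref{eq:Yvar}, $\E P_l=xx^*+\Delta$ with $\|\Delta\|\le1/16$, and
\[
\E\|(I-Z)x\|^2\le2\,\E x^*(I-S)x\le C/b .
\]

Let $\Omega=\diag(|x(s)|^2)$, which has trace $1$ and norm $\gamma^2$. The matrix $S^K$ is the average of $P_{l_1}\cdots P_{l_K}$ over a uniformly random word $(l_1,\dots,l_K)$. Suppose that a word has $r$ letters that occur exactly once. Taking expectations replaces the corresponding factors by $xx^*+\Delta$. Now replace these by $\Delta$ one at a time. Each replacement changes the product by a contraction of rank at most one. Hence
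\[
|\E\tr(\Omega P_{l_1}\cdots P_{l_K})|\le K\gamma^2+16^{-r}.
\]
If $r'$ positions repeat an earlier letter, then $r\ge K-2r'$. Each position does so with conditional probability at most $1/256$. So the average of $16^{-r}$ is at most $16^{-K}2^K=8^{-K}$. Since $Z\preceq2^KS^K$,
\[
\E\sum_s|x(s)|^2Z_{ss}\le2^K(K\gamma^2+8^{-K})\le2\cdot4^{-K}.
\]
The part of $x$ on the rows set to zero thus has second moment at most $2\cdot2^{-K}$. It follows that $\|\tilde Z^*x\|\ge0.8$ except with probability $C/b+o(1)$. The rows of $\tilde Z$ have norm at most $2^{-K/2}$. For large $C_2$, Lemma \ref{lem:chaos} gives $\|\tilde Z^*(Y-xx^*)\tilde Z\|\le0.1$ with probability $1-o(1)$. Then $|x^*\tilde Zv|^2\ge0.64-0.2$, and \eqref{eq:seed} holds for $w_0=\tilde Zv$.

\emph{Line 2.} Condition on such a seed, and let $w_l$ be its iterates. The sequence $\alpha_l=x^*w_l$ is a martingale. Put $M_l=\E|\alpha_l-\alpha_0|^2$ and $N_l=\E\|w_l\|^2$. By \eqref{eq:Yvar},
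\[
M_l\le M_{l-1}+\vartheta\gamma^2N_{l-1},\qquad N_l\le|\alpha_0|^2+M_{l-1}+\vartheta N_{l-1}.
\]
Let $r$ be the least positive integer with $2^{-r}\le|\alpha_0|$. By \eqref{eq:seed}, $r\le2K$ and $r\gamma^2\le r4^{1-r}\le1$. For $\vartheta\le1/8$, induction gives $N_l\le4|\alpha_0|^2+\vartheta^l$ and $M_l\le\vartheta\gamma^2(4l|\alpha_0|^2+2)\le6\vartheta|\alpha_0|^2$ for $l\le r$. Therefore
\[
\E\|w_r-\alpha_0x\|^2\le M_{r-1}+\vartheta N_{r-1}\le14\vartheta|\alpha_0|^2 .
\]
Except with probability $C/b$, the candidate $w_r/\|w_r\|$ is within distance $1$ of $x$. From now on we follow this candidate.

\emph{Line 3.} The maps $\mathsf R$ and $\mathsf G_\nu$ commute with unimodular scalars of $\F$. When analyzing one application to a unit vector $z$, we may therefore assume $x^*z\ge0$. Then $h=z-x$ has norm $\dist(z,x)$. Suppose that $\|h\|\le1$. By \eqref{eq:V} and Lemma \ref{lem:noise}, $V(z)=\beta x+\chi$, where
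\begin{equation}\label{eq:chi}
\E\beta=x^*z\ge\tfrac12,\qquad\E\|\chi\|^2\le\frac Cb\|h\|^2,\qquad\E|g^*\chi|^2\le C\|g\|_\infty^2\|h\|^2
\end{equation}
for every fixed $g$. For a single mask this holds with $b=1$. Since $\beta$ is a quadratic polynomial, (F1) gives $\Prob(|\beta|\le t)\le Ct^{1/2}$, so $\E|\beta|^{-2/5}\le C$. From $\dist(\mathsf R(z),x)\le2\|\chi\|/|\beta|$ and the Cauchy--Schwarz inequality,
\[
\E\dist(\mathsf R(z),x)^{1/5}\le Cb^{-1/10}\dist(z,x)^{1/5}.
\]
Iterating and using Markov's inequality, the probability that $l$ is the first step after which the distance exceeds $2^{-l}$ is at most $(2Cb^{-1/10})^l$. Except with probability $Cb^{-1/10}$, the distance after $K$ steps is thus at most $2^{-K}\le\delta_0^{13}$.

Call $z$ \emph{$\epsilon$-close} if the nearest unimodular multiple $x'$ of $x$ satisfies $\|z-x'\|\le\epsilon$ and $|a_i^*(z-x')|\le\epsilon$ for all $i\in\cM_{\nu_*}$. Let $\tau\le\tau_0$ and $\|h\|\le\tau^4$, and let $\mathsf R$ use a single mask independent of $(z,\cM_{\nu_*})$. We claim that, except with probability $C\tau$,
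\begin{equation}\label{eq:close}
\mathsf R(z)\text{ is }\tau^{-5}\|h\|\text{-close}.
\end{equation}
By \eqref{eq:chi}, (F1) and (F2) we may assume, for all $i\in\cM_{\nu_*}$, that
\[
|\beta|\ge\tau^2,\quad\|\chi\|\le\|h\|/\tau,\quad\|a_i\|_\infty\le1/\tau,\quad|a_i^*x|\le1/\tau,\quad|a_i^*\chi|\le\|h\|/\tau^2 .
\]
Then $\|V(z)\|\ge\tau^2/2$, and the nearest multiple $x'$ satisfies $\|\mathsf R(z)-x'\|\le2\tau^{-3}\|h\|$. Hence $\mathsf R(z)-x'=\beta'x+\chi/\|V(z)\|$ with $|\beta'|\le4\tau^{-3}\|h\|$, and \eqref{eq:close} follows. In particular, the candidate is $\delta_0^{12}$-close after line 3, except with a further probability $C\tau_0$.

\emph{Line 4.} Suppose that the candidate $z$ is $\delta_\nu^{12}$-close at the start of round $\nu$ and that $\cM_\nu$ is good. Write $\delta=\delta_\nu$ and $\tau=\tau_\nu$. The pair $(z,\cM_\nu)$ is independent of $\cM_{\nu+1}\setminus\cM_\nu$. We apply Lemma \ref{lem:level}(i) to $h$ conditionally on this pair only, and combine it with the other events by a union bound. It gives $\lambda$ with $\|h-\cJ_{\cM_{\nu+1}}^*\lambda\|\le\delta^{17}$ and $\|\lambda\|\le C\delta^9$. We may assume that all masks have norm at most $1/\tau$, so
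\[
\|\cJ_z-\cJ_{\cM_{\nu+1}}\|\le(1+\sqrt L/\tau)\delta^{12}\le\delta^8 .
\]
Since $\im z^*h=0$, we have $\rho_{\cM_{\nu+1}}(z)=\cJ_zh-e$, where $e=(0,(|a_i^*h|^2/(2\sqrt n))_i)$ has norm at most $\sqrt L\delta^{24}$. Put $G=(\cJ_z^*\cJ_z+\delta^{16}I)^{-1}$, so that $\|G\cJ_z^*\|\le\delta^{-8}$. The vector \eqref{eq:gn} differs from $x$ by $\delta^{16}Gh+G\cJ_z^*e$. The norm of this difference is at most
\[
\|h-\cJ_z^*\lambda\|+\delta^8\|\lambda\|+\delta^{-8}\|e\|\le C\delta^{17}+\sqrt L\delta^{16}.
\]
Thus $\dist(\mathsf G_\nu(z),x)\le\delta^{16}/\tau$. By \eqref{eq:close} the new candidate is $\tau^{-6}\delta^{16}$-close, and $\tau^{-6}\delta^{16}\le\delta^{15}=\delta_{\nu+1}^{12}$. The failure probabilities add up to $\sum_\nu C\tau_\nu=o(1)$, and Lemma \ref{lem:level}(ii) supplies the good families. After line 4 the candidate is therefore within distance $\delta_{\nu_*}^{12}\le n^{-12}$ of $x$.

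\emph{Line 5.} Condition on the candidates, of which there are at most $n^2$. For a unit vector $z$, the quadratic polynomial $P_z=|a^*z|^2-|a^*x|^2$ has $\E P_z^2=2(1-|x^*z|^2)$. This lies between $\dist^2(z,x)$ and $2\dist^2(z,x)$. The candidate we followed has $|P_z|\le n^{-11}$ except with probability $2n^{-2}$. By (F1), a candidate with $\dist(z,x)>n^{-3}$ has $|P_z|\le n^{-11}$ with probability at most $Cn^{-4}$. A union bound gives $\dist(z_0,x)\le n^{-3}$.

The total failure probability is at most $Cb^{-1/10}+o(1)$, which is at most $p/2$ for large $b$ and $n$.\qed

\subsection{Proof of the Regularity Condition and of Theorem \ref{thm:main}}
By (F1) and (F2), with probability $1-o(1)$ we have $\|D_l\|\le\Lambda$ and $|a_i^*x|\le\Lambda$ for all $l$ and $i$, where $\Lambda=C\log n$. Then also $\frac1m\sum_ia_ia_i^*=\frac1L\sum_l|D_l|^2\preceq\Lambda^2I$. We work on this event and on the events of Lemmas \ref{lem:init} and \ref{lem:jac}. Their intersection has probability at least $1-p$.

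Let $\dist(z,x)\le n^{-3}$. Rotate $z$ so that $x^*z\ge0$, and put
\[
h=z-x,\qquad v_i=a_i^*h,\qquad R_i=\re(\overline{a_i^*x}\,v_i),\qquad r_i=|a_i^*z|^2-y_i=2R_i+|v_i|^2 .
\]
Since $|v_i|\le\Lambda\sqrt n\|h\|$, we have $|r_i|<0.1$ and $|a_i^*z|\le2\Lambda$. So the weights computed at any such point lie in $[1,\frac{10}9]$. Let $f$ be the objective with arbitrary weights $\omega_i\in[1,\frac{10}{9}]$, and put $W=\frac1m\sum_i\omega_ir_i^2$.

\emph{Local curvature condition.} Using $\frac12|r_i||v_i|^2\le\frac18r_i^2+\frac12|v_i|^4$ and $r_i^2\ge2R_i^2-|v_i|^4$, we obtain
\[
r_i(R_i+|v_i|^2)=\tfrac12r_i^2+\tfrac12r_i|v_i|^2\ge\tfrac14r_i^2+\tfrac14R_i^2-|v_i|^4 .
\]
Moreover $\frac1m\sum_i|v_i|^4\le\Lambda^4n\|h\|^4\le\Lambda^4n^{-5}\|h\|^2$, while $\kappa\ge1/n$. Lemma \ref{lem:jac} now gives
\begin{equation}\label{eq:curv}
\langle\cP\nabla f(z),h\rangle=\frac1m\sum_i\omega_ir_i(R_i+|v_i|^2)\ge\frac W4+\frac\kappa8\|h\|^2 .
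\end{equation}

\emph{Local smoothness condition.} The bound on $\frac1m\sum_ia_ia_i^*$ gives
\begin{equation}\label{eq:smooth}
\|\cP\nabla f(z)\|^2\le\frac{\Lambda^2}m\sum_i\omega_i^2r_i^2|a_i^*z|^2\le5\Lambda^4W .
\end{equation}

For large $n$ we have $\mu\le(\log n)^{-5}\le1/(10\Lambda^4)$. Then \eqref{eq:curv} and \eqref{eq:smooth} yield
\[
\dist^2(z-\mu\cP\nabla f(z),x)\le\Big(1-\frac{\mu\kappa}4\Big)\|h\|^2-\mu W\Big(\frac12-5\Lambda^4\mu\Big)\le\Big(1-\frac{\mu\kappa}4\Big)\dist^2(z,x).
\]
By Lemma \ref{lem:init}, $\dist(z_0,x)\le n^{-3}$. By induction, all iterates stay within this distance, all weights lie in $[1,\frac{10}{9}]$, and every gradient step contracts the squared distance by $1-\mu\kappa/4$. This proves Theorem \ref{thm:main}.\qed

\end{document}
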